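# A Short Proof of the Regret Bound for Online Labeler Selection in Crowd-Sourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of learning, without access to true labels, which subset of a crowd gives the most accurate majority vote. Liu and Liu proposed the algorithm LS_OL for this problem and bounded its regret, in both accuracy and cost, by $O(\log^2 T)$ uniformly in time. We give a short proof of their theorem, with its explicit constants, from one coupling and two uses of Hoeffding's inequality. The proof needs no ranking of the labelers, no expansion of the voting probability, and no control of how many test tasks are mislabeled. It replaces an additive constant exponential in the crowd size by 5, and it permits an exploration rate quadratic rather than exponential in the crowd size. The one change to the original statement is that the number of test tasks in the cost bound is rounded to an integer, which we show is necessary in general.

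**Keywords:** Crowd-sourcing, online learning, regret, coupling

## 1. INTRODUCTION

Training data are often labeled by paid workers of unknown reliability. A majority vote suppresses some of their mistakes, but a weak labeler both costs money and can make the vote worse. A user with a stream of tasks would therefore like to discover the best subset of the crowd while the work is being done. Unlike the player in a bandit problem, she never observes her reward, since nobody tells her which answers were right.

Liu and Liu [8] addressed this with the algorithm LS_OL. It has the whole crowd label a few test tasks repeatedly, scores each labeler against the resulting consensus, and sends the other tasks to the subset that looks best. Their main theorem [8, Theorem 3] bounds its regret by $O(\log^2 T)$. The proof uses two structural theorems and six lemmas. It treats errors in ranking the labelers separately from errors in choosing how many to use. It expands the success probability of a vote into exponentially many products and perturbs each one. It also splits on the fraction of test tasks with a wrong consensus, which it controls by Markov's inequality.

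Two observations make these steps unnecessary. First, a majority vote is monotone in the correctness of the answers, so optimizing with estimated accuracies loses at most their $\ell_1$ error. Second, a labeler's scores on different test tasks are independent whether or not the consensus is right. An imperfect consensus merely shifts their mean, and the shift is negligible by the time the algorithm uses the scores.

The closest earlier work is [8], to which the model, the algorithm, the division of regret into exploration and exploitation, and the Hoeffding bound on a single consensus label are all due. That paper has a journal version [9], which we have not been able to consult. As we recall it, it adds a lower bound and studies schedules with fewer re-assignments, so we claim no priority for the remark in Section 3.5.2. We know of no proof of the theorem by other authors.

The noise model is a special case of that of Dawid and Skene [4]. Within it, Bonald and Combes [1] obtain finite regret for aggregating answers when the learner does not choose whom to ask. Heinecke and Reyzin [5] score workers on a test set labeled by majority vote, using a union bound to make all its labels correct. Neither paper analyzes LS_OL. Our tools are standard. Coupling through common uniform variables is textbook material [7], as is splitting an estimation error into bias and fluctuation. Monotonicity and smoothness of the reward are also the usual route to regret bounds for combinatorial bandits [3], and [2, Lemma 3] is a close relative of our Lemma 1.

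This paper contributes the following.

1. We give a self-contained proof of [8, Theorem 3] from three short lemmas.
2. We show that LS_OL exploits with a sub-optimal set fewer than 5 times in expectation over its entire run.
3. We weaken the condition on the exploration parameter, removing a factor exponential in the number of labelers.

Section 2 sets up the model, Section 3 gives the algorithm and its analysis, and Section 4 concludes. The lemmas are proved in the appendices.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 The model

The system has two components.

1. *User.* At each time $t=1,2,\dots$ she receives a task with an unknown binary label.
2. *Labelers.* They form the set $\mathscr M=\{1,\dots,M\}$. An answer from labeler $i$ is correct with probability $p_i$. As in [8], these events are independent across labelers, tasks, and repeated assignments of a task.

For a nonempty $S\subseteq\mathscr M$ and $q\in[0,1]^M$, let $U_q(S)$ be the probability that the majority vote of $S$ is correct when the accuracies are $q$, with ties settled by a fair coin. Write $U=U_p$, let $S^*$ maximize $U$, and put

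$$\Delta_{\min}=\min_{S\ne S^*}\big(U(S^*)-U(S)\big),\qquad \Delta_{\max}=\max_{S\ne S^*}\big(U(S^*)-U(S)\big).$$

As in [8], we require $\Delta_{\min}>0$. Labeler $i$ has a normalized cost $c_i\in[0,1]$ per answer. We write $\mathscr C(S)=\sum_{i\in S}c_i$ and $c_{\rm out}=\sum_{i\notin S^*}c_i$.

### 2.2 Off-line selection from estimated accuracies

The regret analysis uses just one property of $U$.

**LEMMA 1.** *If $S$ maximizes $U_q$, then*

$$U(S^*)-U(S)\le\sum_{i=1}^M|q_i-p_i|.$$

A maximizer can be found by the linear search of [8, Theorems 1 and 2]. This matters only for implementation, but for completeness the appendices include a brief proof.

**PROPOSITION 1.** *For every $q$ there is an odd $m$ such that the $m$ labelers with the largest $q_i$ maximize $U_q$.*

### 2.3 Working without ground truth

The only outside result we use is Hoeffding's inequality [6]. If $\bar Z$ is the average of $n$ independent $[0,1]$-valued random variables and $x>0$, then

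$$P(\bar Z-E\bar Z\ge x)\le e^{-2nx^2},\qquad P(\bar Z-E\bar Z\le -x)\le e^{-2nx^2}.\tag{1}$$

Let $a_{\min}$ be the probability that more than half of $\mathscr M$ answer a task correctly. We assume that

$$M\ge2\qquad\text{and}\qquad\gamma:=a_{\min}-\tfrac12>0 .$$

Both follow from the hypotheses of [8], namely that the mean accuracy $\bar p$ exceeds $1/2$ and that $M>\log 2/(2(\bar p-1/2)^2)$. These give $M>2\log2>1$ and, by (1), $1-a_{\min}\le e^{-2M(\bar p-1/2)^2}<1/2$.

## 3. LEARNING THE BEST SET OF LABELERS

### 3.1 The algorithm LS_OL

Certain tasks, called *testers*, are assigned repeatedly to all of $\mathscr M$. Each assignment yields one *crowd vote*, the majority of the $M$ answers. The *reference label* of a tester is the majority of its crowd votes so far. The estimate $\tilde p_i$ is the fraction of testers on which the first answer of labeler $i$ agrees with the reference label.

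Exploration is governed by a parameter $\eta>0$ through the thresholds

$$D_1(t)=\frac{\log t}{\eta^2},\qquad D_2(t)=\frac{\log t}{\gamma^2}.$$

The least integers exceeding them are $n_t=\lfloor D_1(t)\rfloor+1$ and $r_t=\lfloor D_2(t)\rfloor+1$.

> At time $0$, assign an initial tester to $\mathscr M$ and set $\tilde p\in[0,1]^M$ arbitrarily. At each time $t\ge1$, apply the first rule that fits.
>
> 1. *Explore.* If some tester has been assigned at most $D_2(t)$ times, choose such a tester at random, assign it to $\mathscr M$ again, and update $\tilde p$.
> 2. *Explore.* If there are at most $D_1(t)$ testers, make the arriving task a tester, assign it to $\mathscr M$, and update $\tilde p$.
> 3. *Exploit.* Assign the arriving task to a set $S_t$ that maximizes $U_{\tilde p}$.

**Figure 1: The algorithm LS_OL of [8].**

We use the accounting of [8]. The utility $u_t$ of step $t$ is $1/2$ under rule 1, where the label of the arriving task is guessed. It is $a_{\min}$ under rule 2 and $U(S_t)$ under rule 3. With $S_t=\mathscr M$ in exploration steps, the regrets in accuracy and cost are

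$$R(T)=\sum_{t=1}^T E\big[U(S^*)-u_t\big],\qquad R_{\mathscr C}(T)=\sum_{t=1}^T E\big[\mathscr C(S_t)-\mathscr C(S^*)\big].$$

### 3.2 Main results

**THEOREM 1.** *Let $0<\eta<\Delta_{\min}/M$. For every $T\ge1$,*

$$R(T)\le U(S^*)\,D_1(T)D_2(T)+5\Delta_{\max},\tag{2}$$

$$R_{\mathscr C}(T)\le c_{\rm out}\,(n_Tr_T+4).\tag{3}$$

To recover the statement in [8], note that a set of odd size $m$ has $2^{m-1}$ majority subsets, the number denoted there by $n(S^m)$. Put $K=\max_{m\le M,\ m\text{ odd}}m2^{m-1}$. The parameter used in [8] is

$$\eta=\Big(\frac1K-\alpha\Big)\varepsilon,\qquad 0<\alpha<\frac1K,\qquad 0<\varepsilon<\frac{\Delta_{\min}}2.\tag{4}$$

The further requirement $\varepsilon<\frac12\min_{i\ne j}|p_i-p_j|$ made there will not be needed. With $0<z<1$ and $\beta_s=\sum_{t\ge1}t^{-s}$, the additive constant in [8] is

$$B=\Big(2\sum_{m\le M,\ m\text{ odd}}m2^{m-1}+M\Big)\Big(2\beta_2+\frac{\beta_{2-z}}{\alpha\varepsilon}\Big).$$

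**COROLLARY 1** ([8, Theorem 3]). *Under (4), for every $T\ge 1$,*

$$R(T)\le\frac{U(S^*)\log^2T}{(1/K-\alpha)^2\,\varepsilon^2\,(a_{\min}-0.5)^2}+\Delta_{\max}B,\tag{5}$$

$$R_{\mathscr C}(T)\le c_{\rm out}\,n_T+\mathscr C(\mathscr M)\,n_TD_2(T)+(M-|S^*|)B.\tag{6}$$

Indeed, $K\ge M/2$ gives $M\eta<2\varepsilon<\Delta_{\min}$, so Theorem 1 applies. Since $B\ge4\cdot2>5$, (2) implies (5). Likewise (3) implies (6), because $r_T\le D_2(T)+1$ and $c_{\rm out}\le\min\{\mathscr C(\mathscr M),\,M-|S^*|\}$.

Bound (5) is exactly the one printed in [8]. The cost bound printed there has $D_1(T)$ in place of $n_T$, because that analysis identifies the number of testers with the real threshold $D_1(T)$. We return to this in Section 3.4.

### 3.3 Regret analysis

We now prove Theorem 1. Note that $\eta<1/2$ and $\gamma\le1/2$. Hence $D_1(t)$ and $D_2(t)$ both vanish at $t=1$, and both are at least $4\log2>2$ for $t\ge2$.

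The exploration schedule never looks at the answers. We condition throughout on the true labels and on the random choices in rule 1. The schedule is then deterministic, and the answers remain independent.

**Step 1: Counting assignments.**

**LEMMA 2.** *At most $n_Tr_T-1$ of the steps $1,\dots,T$ explore. If step $t\ge2$ exploits, then there are exactly $n_t$ testers, each assigned exactly $r_t$ times, and $t>2/\eta^2$.*

The last inequality holds because the required exploration takes time. It is what makes the bias of $\tilde p$ negligible.

**Step 2: Estimating the accuracies.**

**LEMMA 3.** *If step $t\ge2$ exploits, then the estimates it uses satisfy*

$$P(|\tilde p_i-p_i|>\eta)\le2t^{-3/2}\qquad\text{for every }i.$$

**Step 3: Counting wrong selections.** Let $W$ be the total number of exploitation steps with $S_t\ne S^*$. If all estimates are within $\eta$ of the truth, Lemma 1 gives $U(S^*)-U(S_t)\le M\eta<\Delta_{\min}$, which forces $S_t=S^*$. Allowing one error at $t=1$, Lemmas 2 and 3 therefore give

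$$E[W]\le1+2M\sum_{t>2/\eta^2}t^{-3/2}\le1+2M\int_{1/\eta^2}^\infty x^{-3/2}\,dx=1+4M\eta<5.\tag{7}$$

**Step 4: Adding up.** Write $D_j=D_j(T)$. The number of exploration steps is at most

$$n_Tr_T-1\le D_1D_2+D_1+D_2\le2D_1D_2,$$

since $D_1,D_2$ are both zero or both greater than 2. Each such step loses at most $U(S^*)-1/2\le U(S^*)/2$. Each wrong selection loses at most $\Delta_{\max}$, and the remaining steps lose nothing. Together with (7), this proves (2).

### 3.4 Cost analysis

An exploration step or a wrong selection adds at most $\mathscr C(\mathscr M)-\mathscr C(S^*)=c_{\rm out}$ to the cost regret, and the remaining steps add nothing. Hence $R_{\mathscr C}(T)\le c_{\rm out}(n_Tr_T-1+5)$. This is (3), and Theorem 1 is proved. ∎

The rounding in (6) can usually be dropped. From (3),

$$R_{\mathscr C}(T)\le c_{\rm out}D_1+c_{\rm out}(D_1+1)D_2+5c_{\rm out}.$$

So (6) holds with $D_1(T)$ in place of $n_T$ whenever $T=1$ or $c_{\rm out}\le\mathscr C(S^*)D_1(T)$. For $T\ge2$ we have $D_1(T)\ge M^2\log2>M$. The unrounded bound therefore holds for all $T$ if the whole set $S^*$ costs at least as much as one average labeler, and in particular if costs are equal. Some condition of this kind is needed, as an example in the appendices shows.

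**PROPOSITION 2.** *There is an instance satisfying the hypotheses of [8] for which (6) fails if $n_T$ is replaced by $D_1(T)$.*

### 3.5 Discussion

#### 3.5.1 Dependence on the crowd size

The choice (4) forces $1/\eta^2>4K^2/\Delta_{\min}^2$, and $K$ is exponential in $M$. This factor comes from treating each majority subset separately, which Lemma 1 avoids. Theorem 1 allows $\eta=\Delta_{\min}/(2M)$, for which

$$R(T)\le\frac{4M^2}{\Delta_{\min}^2\gamma^2}\log^2T+5 .$$

#### 3.5.2 Fewer re-assignments

The proof of Lemma 3 uses $D_2$ only to make each reference label wrong with probability at most $\eta/8$. By (1), the constant threshold $D_2=\log(8/\eta)/(2\gamma^2)$ already achieves this. With that threshold, Step 3 gives $E[W]\le2M\beta_{3/2}<6M$, and only $O(\log T)$ steps explore. Both regrets of the modified algorithm are thus $O(\log T)$. Like LS_OL itself, it needs the instance-dependent parameters $\eta$ and $\gamma$.

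## 4. CONCLUSION

The regret bound for LS_OL follows from three facts: optimizing a majority vote loses at most the $\ell_1$ error of the estimates, the schedule makes at most $n_Tr_T$ test assignments, and each estimate is an average of independent, nearly unbiased scores. They give the theorem of Liu and Liu with smaller constants and for a wider range of the exploration parameter.

## 5. REFERENCES

[1] Bonald, T., and Combes, R. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107 (2016).

[2] Chen, W., Hu, W., Li, F., Li, J., Liu, Y., and Lu, P. Combinatorial multi-armed bandit with general reward functions. In *Advances in Neural Information Processing Systems* (2016). arXiv:1610.06603.

[3] Chen, W., Wang, Y., Yuan, Y., and Wang, Q. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research 17* (2016). arXiv:1407.8339.

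[4] Dawid, A. P., and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics 28*, 1 (1979), 20–28.

[5] Heinecke, S., and Reyzin, L. Crowdsourced PAC learning under classification noise. arXiv:1902.04629 (2019).

[6] Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 301 (1963), 13–30.

[7] Lindvall, T. *Lectures on the Coupling Method*. Wiley, 1992.

[8] Liu, Y., and Liu, M. An online learning approach to improving the quality of crowd-sourcing. In *Proceedings of ACM SIGMETRICS* (2015). doi:10.1145/2745844.2745874.

[9] Liu, Y., and Liu, M. An online learning approach to improving the quality of crowd-sourcing. *IEEE/ACM Transactions on Networking 25*, 4 (2017).

## Appendices

### Proof of Lemma 1

Take independent uniform variables $V_1,\dots,V_M$ on $[0,1]$. Declare labeler $i$ correct under $p$ if $V_i\le p_i$, and correct under $q$ if $V_i\le q_i$. Use the same fair coin in both cases to decide whether a tie counts as a correct vote.

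Correcting an answer never spoils a correct vote. So the vote of a set $A$ can be correct under $p$ and wrong under $q$ only if $q_i<V_i\le p_i$ for some $i$. Writing $x^+=\max\{x,0\}$, we get

$$U_p(A)-U_q(A)\le\sum_i(p_i-q_i)^+,$$

and the same holds with $p$ and $q$ exchanged. Since $U_q(S^*)\le U_q(S)$,

$$U_p(S^*)-U_p(S)\le\big[U_p(S^*)-U_q(S^*)\big]+\big[U_q(S)-U_p(S)\big]\le\sum_i|p_i-q_i|.\qquad∎$$

### Proof of Lemma 2

The number of testers, and the number of assignments of each tester, start at 1 and increase only when they are at most the current threshold. The thresholds are nondecreasing. So through time $t$ there are at most $n_t$ testers, each assigned at most $r_t$ times. One assignment is made at time $0$ and one in each exploration step, which proves the first claim.

If step $t$ exploits, every count exceeds its threshold, so these upper bounds are attained. All $n_tr_t$ assignments were made at distinct times in $\{0,\dots,t-1\}$. For $t\ge2$ we have $r_t\ge3$, and therefore

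$$t\ge n_tr_t>\frac{3\log2}{\eta^2}>\frac2{\eta^2}.\qquad∎$$

### Proof of Lemma 3

By Lemma 2, each tester has $r_t$ crowd votes. These are independent, and each is correct with probability at least $1/2+\gamma$. However ties are settled, the reference label can be wrong only if at most half of them are correct. By (1) and Lemma 2, this has probability at most

$$e^{-2\gamma^2r_t}\le t^{-2}<\eta^4/4<\eta/8 .$$

Fix $i$, and let $A_k$ indicate that the first answer of $i$ on tester $k$ agrees with its reference label. When the reference label is right, $A_k$ equals the indicator that this answer is correct. Hence $|E A_k-p_i|\le\eta/8$. This holds even though the answer helped to form the reference label.

Each $A_k$ depends only on the answers and tie-breaking coins for tester $k$. So $A_1,\dots,A_{n_t}$ are independent, and $\tilde p_i$ is their average. By (1),

$$P(|\tilde p_i-p_i|>\eta)\le P\big(|\tilde p_i-E\tilde p_i|>\tfrac78\eta\big)\le2e^{-\frac{49}{32}\eta^2n_t}\le2t^{-3/2}.\qquad∎$$

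### Proof of Proposition 1

If $|S|$ is even, deleting a uniformly random member preserves any strict majority and settles any tie fairly. Thus $U_q(S)$ is the average of $U_q(S\setminus\{i\})$ over $i\in S$, and some set of odd size $m$ is optimal. By the coupling in the proof of Lemma 1, raising the accuracies of its members cannot lower its utility. The top $m$ labelers are therefore optimal too. ∎

### Proof of Proposition 2

Take $M=2$, $p=(0.99,0.98)$ and $c=(0,1)$. The hypotheses of [8] hold, $K=1$, and $S^*=\{1\}$. In (4) take $\alpha=1/2$ and $\varepsilon=2\gamma/\sqrt\lambda$ for a large fixed integer $\lambda$, so that $D_1=\lambda D_2$. Here $R_{\mathscr C}(T)$ is at least the number of exploration steps, while the unrounded bound equals $\lambda D_2(T)^2+\lambda D_2(T)+B$.

For an integer $j\ge1$ put

$$t_j=\lceil e^{j\gamma^2}\rceil,\qquad N_j=(\lambda j+1)(j+1),\qquad T_j=t_j+N_j.$$

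For $t\ge t_j$ we have $n_tr_t\ge N_j$. Either every step in $[t_j,T_j]$ explores, or one of them exploits and, by Lemma 2, is preceded by at least $N_j$ assignments of testers. In both cases

$$R_{\mathscr C}(T_j)\ge N_j-1=\lambda j^2+\lambda j+j.$$

As $j\to\infty$, $D_2(T_j)=j+O(j^2e^{-j\gamma^2})$, so the unrounded bound is $\lambda j^2+\lambda j+B+o(1)$. It is violated for all large $j$. Since the algorithm ignores costs, the violation at any such $T_j$ persists for sufficiently small $c_1>0$. ∎
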